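\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\hb}{\hat{\beta}}

\title{Why Does Basis Pursuit Overfit at a Logarithmic Rate?\\ A Short Proof from the Exact Law of Its Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The main theorem of Su, Li and Liu (2026) concerns the minimum $\ell_1$-norm interpolant of pure noise with variance $\sigma^2$, for $n$ samples and $p$ isotropic Gaussian features. It states that the expected excess risk is $\Theta(\sigma^2/\log(p/n))$ whenever $p/n\to\infty$. Existing arguments for this rate use the Convex Gaussian Minimax Theorem or fine estimates for Gaussian polytopes. We give a self-contained proof of about two pages from linear programming duality, rotation invariance and a union bound. The key fact is that the $n$ nonzero coefficients have an exact density: a multivariate Cauchy density times a function of the $\ell_1$-norm alone. It follows that $\E\|\hb\|_2^2\le\frac{2}{n+1}\E\|\hb\|_1^2$ for all $p>n$, so a rough bound on the $\ell_1$-norm is enough. The proof works directly in expectation and allows $p/n$ to grow at any speed. A short addendum shows that the leading constant is $1$.
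\end{abstract}

\section{Introduction}

A predictor that fits noisy labels exactly can still have small test error \citep{bartlett}, and the cost of fitting the noise depends on which interpolant is chosen. With $n$ samples and $p\gg n$ isotropic Gaussian features, the minimum $\ell_2$-norm interpolant has variance of order $\sigma^2n/p$. For the minimum $\ell_1$-norm interpolant $\hb$, called Basis Pursuit \citep{chen}, the order is $\sigma^2/\log(p/n)$. Wang, Donhauser and Yang \citep{wang} proved this with high probability in a restricted range of $p$. In their study of boosting, Su, Li and Liu \citep[Theorem 4.1]{su} state it for pure noise, in expectation, whenever $p/n\to\infty$. That statement is the subject of this paper.

The lower bound follows easily from the sparsity of $\hb$. The upper bound faces two obstacles:
\begin{itemize}
\item \textbf{Mismatch of Norms:} The program controls $\|\hb\|_1$, while the risk is $\|\hb\|_2^2$. One must show that the mass of $\hb$ is spread over its $n$ active coordinates. The localization method of \citep{wang} achieves this only after determining $\|\hb\|_1$ to relative accuracy $\mathcal{O}(1/\log(p/n))$.
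\item \textbf{Expectation at a Vanishing Scale:} The target tends to zero at a speed that may be arbitrary compared with $n$, so exceptional events cannot simply be discarded.
\end{itemize}
This suggests a question: \textbf{\textit{is there an exact, finite-sample reason why the coefficients of Basis Pursuit are spread over their support?}}

We show that there is. Our contributions are the following:
\begin{itemize}
\item \textbf{The Logarithmic Rate via an Exact Density:} Given the coefficients on a candidate support, the probability that this support is optimal depends only on their $\ell_1$-norm. This yields $\E\|\hb\|_2^2\le\frac{2}{n+1}\E\|\hb\|_1^2$, and a union bound then gives the upper bound of \citep{su} in its full range (Theorem~\ref{thm:main}).
\item \textbf{The Leading Constant without Growth Conditions:} The same density shows that the risk is asymptotic to $\sigma^2/\log(p/n)$ whenever $n\to\infty$ and $p/n\to\infty$ (Theorem~\ref{thm:sharp}). This refinement is not needed for Theorem~\ref{thm:main}.
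\end{itemize}

\section{Related Work}

\subsection{Gaussian Comparison and Message Passing}
Wang, Donhauser and Yang \citep{wang} obtained the rate and its constant with high probability for $Cn\log^2n\le p\le\exp(cn^{1/5})$. They pass to three auxiliary programs by the Gaussian Minimax Theorem and its convex version (CGMT), and analyze these along a one-parameter path. Su, Li and Liu \citep{su} also use the CGMT, together with truncation of the primal and dual variables, calibration equations, expansions of truncated Gaussian moments and an appeal to uniform integrability. Li and Wei \citep{liwei} treat the proportional regime by approximate message passing. None of these tools is used here.

\subsection{Gaussian Polytopes and Random Linear Programs}
The closest work is that of Kur and Pathak \citep[Theorem 3]{kur}, who refine the result of \citep{wang} without the CGMT for $n\log^Cn<p<\exp(n^c)$, $c<1/6$. The picture that the normalized solution resembles a uniform point of a simplex appears there. They justify it approximately, using Fleury's law for a facet of the Gaussian polytope \citep{fleury}, estimates for the volume of that polytope, Dvoretzky's theorem and the KLS property of the simplex. They obtain an upper bound on $\E\|\hb\|_2^2/\E\|\hb\|_1^2$ as a consequence of their risk theorem \citep[Remark 5]{kur}. We bound this ratio first, by a monotonicity argument with no error terms. Within their ranges, \citep{wang} and \citep{kur} also give tail bounds and allow sparse signals, which we do not.

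Several of our ingredients are known. Reduction to a fixed basis and the Cauchy law of a basic solution are used for Gaussian linear programs by Ben-Hur et al.\ \citep{benhur}. Our bound on $\|\hb\|_1$ is a moment form of Gluskin's inradius estimate \citep{gluskin}, also called the $\ell_1$-quotient property \citep{woj}. We reprove it by the classical device of counting facets close to the origin; see, for example, \citep{bonnet}. To our knowledge, the new elements are the density \eqref{eq:density} and the inequality \eqref{eq:compare}.

\subsection{Lower Bounds for Sparse Interpolation}
The logarithmic lower bound, and the idea of deducing it from sparsity, are due to Muthukumar et al.\ \citep{muthukumar}; see also Chatterji and Long \citep{chatterji}. We include a short version in expectation.

\section{Preliminaries and Mathematical Setup}

\subsection{Notation}
Throughout, $p>n\ge1$ and $\gamma=p/n$. We write $\Phi_j$ for the $j$-th column of $\Phi$, and $\Phi_S$ for the submatrix with columns in $S$. The function $\sgn$ acts coordinatewise, and $x_+=\max(x,0)$. For $g\sim\mathcal{N}(0,1)$ and $t\ge0$, put $F(t)=\Prob(|g|\le t)$. We use the standard facts
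\begin{equation}\label{eq:gauss}
F(t)\le t,\qquad 1-F(t)\le e^{-t^2/2},\qquad \log(1-F(t))\sim-t^2/2\quad(t\to\infty).
\end{equation}

\subsection{Data Model and the Interpolant}
\begin{assumption}[Isotropic Design and Pure Noise]\label{assum}
The matrix $\Phi\in\R^{n\times p}$ has i.i.d.\ $\mathcal{N}(0,1)$ entries, and $Y\sim\mathcal{N}(0,\sigma^2I_n)$ is independent of $\Phi$, with $\sigma>0$.
\end{assumption}

\begin{definition}[Basis Pursuit \citep{chen}]
The interpolant $\hb$ minimizes $\|\beta\|_1$ subject to $\Phi\beta=Y$.
\end{definition}

This is the vector $\hb_\infty$ of \citep[Theorem 4.1]{su}. Since the signal is zero and the features are isotropic, its excess risk is $\|\hb\|_2^2$.

\subsection{Bases and Dual Vectors}
A \emph{basis} is a set $S\subset\{1,\dots,p\}$ of size $n$. Almost surely, any $n$ columns of $[\Phi,Y]$ are linearly independent. For a basis $S$ and $s\in\{\pm1\}^n$ we may therefore define
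\[
b_S=\Phi_S^{-1}Y,\qquad \lambda_{S,s}=\Phi_S^{-\top}s,\qquad \lambda_S=\lambda_{S,\sgn(b_S)},
\]
and $b_S$ has no zero entry. Note that $\langle\lambda_S,Y\rangle=\|b_S\|_1$. Call $\lambda\in\R^n$ \emph{feasible} if $\|\Phi^\top\lambda\|_\infty\le1$. The $p-n$ columns outside $S$ are independent of $(\Phi_S,Y)$. Hence, for $\lambda=\lambda_{S,s}$ or $\lambda=\lambda_S$,
\begin{equation}\label{eq:feasible}
\Prob(\lambda\text{ is feasible}\mid\Phi_S,Y)=F\bigl(1/\|\lambda\|_2\bigr)^{p-n}.
\end{equation}

The following is the usual optimality test of linear programming.

\begin{lemma}[Optimal Basis]\label{lem:lp}
Almost surely, there is exactly one basis $\hat S$ for which $\lambda_{\hat S}$ is feasible. The minimizer $\hb$ is unique, and equals $b_{\hat S}$ on $\hat S$ and zero elsewhere.
\end{lemma}

\begin{proof}
The linear program has a basic optimal solution, which is some $b_S$ extended by zeros. Its optimality conditions give a feasible $\lambda$ with $\Phi_S^\top\lambda=\sgn(b_S)$, so $\lambda_S$ is feasible. Conversely, let $S$ be any basis with $\lambda_S$ feasible. If $\Phi\beta=Y$, then $\|b_S\|_1=\langle\Phi^\top\lambda_S,\beta\rangle\le\|\beta\|_1$. Almost surely $|\Phi_j^\top\lambda_S|\ne1$ for all $j\notin S$, so equality forces $\beta$ to vanish outside $S$. Thus $b_S$ extended by zeros is the only minimizer, and $S$ is its support.
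\end{proof}

\section{The Logarithmic Rate under Isotropic Designs}

\subsection{Spreading of the Noise over the Active Set}
Let $\mu$ be the uniform probability measure on the simplex $\{w\in[0,\infty)^n:\sum_iw_i=1\}$. Since $\mu(w_i>x)=(1-x)^{n-1}$ for $0\le x<1$, we have
\begin{equation}\label{eq:simplex}
\E_\mu\|w\|_2^2=\frac{2}{n+1}.
\end{equation}
The first part of the theorem says that, in mean square, Basis Pursuit divides its $\ell_1$ mass among the active coordinates at least as evenly as a sample from $\mu$ would.

\subsection{Two-Sided Bound on the Excess Risk}

\begin{theorem}[Logarithmic Rate under Pure Noise]\label{thm:main}
Under Assumption~\ref{assum}, for all $p>n\ge1$,
\begin{equation}\label{eq:compare}
\E\|\hb\|_2^2\le\frac{2}{n+1}\,\E\|\hb\|_1^2.
\end{equation}
Moreover,
\begin{equation}\label{eq:main}
\frac{\sigma^2}{2\log(ep/n)}\le\E\|\hb\|_2^2\le\frac{(1+o(1))\,\sigma^2}{\log(p/n)}.
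\end{equation}
The lower bound holds for all $p>n$, and $o(1)\to0$ as $p/n\to\infty$, uniformly in $n$. In particular, the expected excess risk is $\Theta(\sigma^2/\log(p/n))$ whenever $p/n\to\infty$.
\end{theorem}

\begin{proof}[Proof Sketch and Techniques]
Take $\sigma=1$. The difficulty is that the optimal basis depends on the data. We fix a basis $S$ and ask how its selection changes the law of $b_S$.
\begin{itemize}
\item \textbf{Exact density.} The vector $(b_S,1)$ spans the kernel of the Gaussian matrix $G=[\Phi_S,-Y]$, so $b_S$ is multivariate Cauchy. The vector $G^\top\lambda_S$ has squared length $n+\|b_S\|_1^2$. By rotation invariance and \eqref{eq:feasible}, selection reweights the law of $b_S$ by a function of $\|b_S\|_1$ alone.
\item \textbf{Norm comparison.} On each $\ell_1$-sphere this weight is constant, while the Cauchy density decreases with the $\ell_2$-norm. Together with \eqref{eq:simplex}, this gives \eqref{eq:compare}.
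\item \textbf{Union bound.} By \eqref{eq:feasible}, a long vector $\lambda_{S,s}$ is very unlikely to be feasible. This bounds $\|\hb\|_1=\langle\lambda_{\hat S},Y\rangle$.
\end{itemize}
The lower bound is the Cauchy--Schwarz inequality on the support. Appendix~\ref{app:main} contains the complete proof.
\end{proof}

\begin{remark}[The Proportional Regime]
Suppose that $n\to\infty$ and $p/n$ tends to a limit in $(1,\infty)$. Then eventually $p-n-4\ge\delta n$ and $2e\gamma\kappa^\delta\le1$ for some constants $\delta,\kappa\in(0,1)$. The union bound \eqref{eq:union} below and $F(t)\le t$ give $\Prob(\Lambda>z)\le z^{-2}$ for $z\ge\kappa^{-2}$. So the same proof shows that the expected risk is $\Theta(\sigma^2)$, as remarked in \citep{su}.
\end{remark}

\section{The Leading Constant}

When $p/n$ is large, the Cauchy factor is too weak to change the typical value of $\|w\|_2^2$ on the simplex. As a result, the upper bound in \eqref{eq:main} is sharp.

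\begin{theorem}[Sharp Risk Asymptotics]\label{thm:sharp}
Under Assumption~\ref{assum}, if $n\to\infty$ and $p/n\to\infty$, then
\[
\E\left|\frac{\log(p/n)}{\sigma^2}\,\|\hb\|_2^2-1\right|\longrightarrow0.
\]
\end{theorem}

\begin{proof}[Proof Sketch and Techniques]
For typical values of $\|\hb\|_1$, the normalized coefficients have conditional density at most $e^{o(n)}$ with respect to $\mu$. Under $\mu$, it is exponentially unlikely that $n\|w\|_2^2$ falls below $2$ by a fixed amount. This gives a matching lower bound in probability, and Theorem~\ref{thm:main} upgrades it to convergence in mean. Appendix~\ref{app:sharp} contains the complete proof.
\end{proof}

\begin{remark}[Comparison with Earlier Results]
The constant $1$ was found in \citep{wang}. For pure noise, Theorem~\ref{thm:sharp} removes the lower and upper growth conditions on $p$ in \citep{wang,kur}, but it does not provide their rates for the error term.
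\end{remark}

\section{Conclusion and Discussion}

\subsection{Conclusion}
The logarithmic rate is the product of two quantities that can be estimated separately. The squared $\ell_1$-norm is about $\sigma^2n/(2\log(p/n))$, and spreading over the active set contributes a factor of about $2/n$. Because \eqref{eq:compare} holds in every dimension, no higher-order expansion of the $\ell_1$-norm is needed.

\subsection{Discussion: Scope of the Argument}
The proof treats $Y$ as one more Gaussian column, so it uses both the Gaussian design and the absence of signal. These are the hypotheses of \citep[Theorem 4.1]{su}. That theorem is a statement about Basis Pursuit, and we neither use nor assert convergence of the boosting flow to it. We do not address the separate results of \citep{su} on spiked designs and early stopping.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

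\begin{proof}
Scaling $Y$ scales $\hb$ by the same factor, so we take $\sigma=1$.

\medskip\noindent\textbf{Step 1: Exact density.}
Fix a basis $S$. Write $b=b_S$ and $G=[\Phi_S,-Y]$, a standard Gaussian $n\times(n+1)$ matrix. By the definitions of $b$ and $\lambda_S$,
\[
G\begin{pmatrix}b\\1\end{pmatrix}=0,
\qquad
G^\top\lambda_S=\begin{pmatrix}\sgn(b)\\-\|b\|_1\end{pmatrix}=:v.
\]
We may realize $G$ as $[A,0]\,U$, where $A$ is an invertible $n\times n$ matrix and $U$ is a Haar orthogonal matrix of size $n+1$, independent of $A$. Indeed, Gram--Schmidt on the rows gives a factorization $[A,0]\,U_0$ with $U_0$ orthogonal, and right multiplication by an independent Haar matrix preserves the law of $G$.

The last row $u$ of $U$ spans the kernel of $G$, so $(b,1)=u/u_{n+1}$. As $u$ is uniform on the sphere, $b$ has the law of $\xi/g$ for independent $\xi\sim\mathcal{N}(0,I_n)$ and $g\sim\mathcal{N}(0,1)$. Its density at $x$ is therefore
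\[
(2\pi)^{-(n+1)/2}\int_\R|z|^ne^{-z^2(1+\|x\|_2^2)/2}\,dz=c_n\bigl(1+\|x\|_2^2\bigr)^{-(n+1)/2},
\]
where $c_n$ depends only on $n$.

Now condition on $(u,A)$. Then $v$ is a fixed vector in $u^\perp$, and the first $n$ rows of $U$ form a uniformly random orthonormal basis of $u^\perp$. Hence $Uv=\|v\|_2(\theta,0)$, where $\theta$ is uniform on the unit sphere of $\R^n$ and independent of $(u,A)$. On the other hand, $Uv=UG^\top\lambda_S=(A^\top\lambda_S,0)$. Thus
\[
\|\lambda_S\|_2=W\sqrt{n+\|b\|_1^2},\qquad W:=\|A^{-\top}\theta\|_2.
\]
Since $u$, $A$ and $\theta$ are independent, $W$ is independent of $b$. By \eqref{eq:feasible},
\[
\Prob(\lambda_S\text{ is feasible}\mid b)=a(\|b\|_1),
\qquad
a(t):=\E\biggl[F\Bigl(\frac{1}{W\sqrt{n+t^2}}\Bigr)^{p-n}\biggr].
\]
By Lemma~\ref{lem:lp}, the event on the left is $\{\hat S=S\}$. Summing over the bases, we find that the vector $b_{\hat S}$ of nonzero coefficients of $\hb$ has density
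\begin{equation}\label{eq:density}
\binom pn\,c_n\,a(\|x\|_1)\,\bigl(1+\|x\|_2^2\bigr)^{-(n+1)/2},\qquad x\in\R^n.
\end{equation}

\medskip\noindent\textbf{Step 2: Norm comparison.}
Let $T=\|\hb\|_1$, let $w=|b_{\hat S}|/T$ coordinatewise, and let $R=\|w\|_2^2$, so that $\|\hb\|_2^2=T^2R$. In the coordinates $|x|=tw$, Lebesgue measure on each orthant is a constant multiple of $t^{n-1}\,dt\,d\mu(w)$. By \eqref{eq:density}, the conditional law of $w$ given $T=t$ is thus
\begin{equation}\label{eq:tilt}
\frac{\psi_t(R)}{\E_\mu\psi_t(R)}\,d\mu(w),\qquad\psi_t(r):=(1+t^2r)^{-(n+1)/2}.
\end{equation}
The function $\psi_t$ is decreasing, so $(R-R')(\psi_t(R)-\psi_t(R'))\le0$ for two independent copies $R,R'$ under $\mu$. Taking expectations gives Chebyshev's association inequality $\E_\mu[R\,\psi_t(R)]\le\E_\mu R\cdot\E_\mu\psi_t(R)$. By \eqref{eq:simplex}, this says that $\E[R\mid T]\le2/(n+1)$. Multiplying by $T^2$ and averaging proves \eqref{eq:compare}.

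\medskip\noindent\textbf{Step 3: Upper bound.}
Let $\Lambda$ be the largest value of $\|\lambda_{S,s}\|_2^2$ among the feasible vectors $\lambda_{S,s}$. It depends only on $\Phi$. By Lemma~\ref{lem:lp}, $T^2=\langle\lambda_{\hat S},Y\rangle^2\le\Lambda\|Y\|_2^2$, so $\E T^2\le n\,\E\Lambda$. There are $2^n\binom pn\le(2e\gamma)^n$ pairs $(S,s)$, and \eqref{eq:feasible} gives
\begin{equation}\label{eq:union}
\Prob(\Lambda>z)\le(2e\gamma)^n\,F(z^{-1/2})^{p-n},\qquad z>0.
\end{equation}
Let $\gamma\ge20$, so that $2e\gamma\le\gamma^2$, $p-n-4\ge p/2$ and $6\log\gamma<\gamma$. Define $\kappa>0$ by $1-F(\kappa)=6(\log\gamma)/\gamma$. Then $F(\kappa)^{p/2}\le\gamma^{-3n}$, and \eqref{eq:gauss} gives $\kappa^2\sim2\log\gamma$ as $\gamma\to\infty$. For $z\ge\kappa^{-2}$, bound four of the factors $F(z^{-1/2})$ in \eqref{eq:union} by $z^{-1/2}$ and the rest by $F(\kappa)$. This yields
\[
\Prob(\Lambda>z)\le\gamma^{2n}\,z^{-2}\,\gamma^{-3n}\le\gamma^{-1}z^{-2}.
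\]
Integrating in $z$, with the trivial bound $1$ for $z<\kappa^{-2}$, we obtain
\begin{equation}\label{eq:l1}
\frac{\E T^2}{n}\le\E\Lambda\le\frac1{\kappa^2}+\frac{\kappa^2}{\gamma}=\frac{1+o(1)}{2\log\gamma},
\end{equation}
where $o(1)$ depends only on $\gamma$. With \eqref{eq:compare}, this proves the upper bound in \eqref{eq:main}.

\medskip\noindent\textbf{Step 4: Lower bound.}
The vector $h=\Phi^\top Y/\|Y\|_2$ is standard Gaussian in $\R^p$ and independent of $Y$, and $\langle h,\hb\rangle=\|Y\|_2$. Put $D=\sum_{j=1}^p(h_j^2-2\log\gamma)_+$. By \eqref{eq:gauss},
\[
\E D\le p\int_{2\log\gamma}^\infty e^{-z/2}\,dz=2n.
\]
The Cauchy--Schwarz inequality on the $n$ coordinates in $\hat S$ gives
\[
\|Y\|_2^2\le\|\hb\|_2^2\sum_{j\in\hat S}h_j^2\le\|\hb\|_2^2\,(2n\log\gamma+D).
\]
Since $D$ is independent of $Y$, Jensen's inequality yields
\[
\E\|\hb\|_2^2\ge\frac{n}{2n\log\gamma+\E D}\ge\frac1{2\log(e\gamma)}.\qedhere
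\]
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Keep $\sigma=1$ and the notation of Appendix~\ref{app:main}. Put $L=\log\gamma$ and
\[
V=L\|\hb\|_2^2=\frac{2LT^2}{n}\cdot\frac{nR}{2}.
\]
We first show that each of the two factors is at least $1-o_{\Prob}(1)$.

\medskip\noindent\textbf{The first factor.}
Since $|h_j|\le\sqrt{2L}+(h_j^2-2L)_+^{1/2}$, we have
\[
\|Y\|_2=\langle h,\hb\rangle\le\sqrt{2L}\,T+\sqrt D\,\|\hb\|_2.
\]
The last term has expectation at most $(2n\,\E\|\hb\|_2^2)^{1/2}$, which is $o(\sqrt n)$ by Theorem~\ref{thm:main}. Also $\|Y\|_2/\sqrt n\to1$ in probability. Hence $2LT^2/n\ge1-o_{\Prob}(1)$.

\medskip\noindent\textbf{The second factor.}
Fix $\delta\in(0,1)$, and let $B$ be the subset of the simplex on which $nR/2<(1-\delta)/(1+\delta)^2$. Under $\mu$ we can write $w_i=\eta_i/\sum_j\eta_j$, with independent exponential variables $\eta_i$ of mean $1$ and second moment $2$. On $B$, either $\sum_i\eta_i^2<2(1-\delta)n$ or $\sum_i\eta_i>(1+\delta)n$. Chernoff's bound applies to both events, the first being a lower tail for nonnegative variables. Thus $\mu(B)\le2e^{-cn}$ for some $c=c(\delta)>0$.

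Next, $e^{-(n+1)t^2r/2}\le\psi_t(r)\le1$. Jensen's inequality and \eqref{eq:simplex} give $\E_\mu\psi_t(R)\ge e^{-t^2}$, so the density in \eqref{eq:tilt} is at most $e^{t^2}$. Therefore
\[
\Prob(w\in B)\le\Prob(T^2>cn/2)+2e^{-cn/2}\longrightarrow0,
\]
by Markov's inequality and \eqref{eq:l1}. As $\delta$ was arbitrary, $nR/2\ge1-o_{\Prob}(1)$.

\medskip\noindent\textbf{Convergence in mean.}
The variable $(1-V)_+$ lies in $[0,1]$ and tends to zero in probability, so $\E(1-V)_+\to0$. Theorem~\ref{thm:main} gives $\E V\le1+o(1)$. Hence
\[
0\le\E|V-1|=\E V-1+2\,\E(1-V)_+\le o(1).\qedhere
\]
\end{proof}

\end{document}
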